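# How large can a sublattice of coloured Gaussian graphical models be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coloured Gaussian graphical models for paired data form a sublattice of the lattice of all RCON models, and this sublattice satisfies the modular law. We study how much larger a search space with comparable structure can be. Let $m$ be the number of parameters of the saturated model. We show that a sublattice of RCON models which satisfies a fixed nontrivial lattice identity, or omits a fixed finite lattice, contains at most $e^{O(m)}$ of the $e^{(1+o(1))m\log m}$ RCON models. Its size is therefore at most polynomial in the number of models for paired data. More precisely, a sublattice with no dual copy of the partition lattice of a $k$-set has at most $(k+O(k^{3/4}))^m$ elements. For fixed $k$ and large $m$, the analogue of the paired data family for $k-2$ groups shows that the base is optimal up to a factor $O(\log k)$. The upper bounds follow from a theorem on arbitrary sublattices of finite partition lattices.

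**Keywords:** Excluded sublattice, lattice identity, paired data, partition lattice, RCON model, search space.

## 1. Introduction

An RCON model (Højsgaard and Lauritzen, 2008) is a family of Gaussian distributions in which some entries of the concentration matrix vanish and others are constrained to be equal. For $p$ variables this matrix has $m=p(p+1)/2$ free entries. Ordered by inclusion, RCON models form a lattice (Gehrmann, 2011) with $e^{(1+o(1))m\log m}$ elements, against fewer than $2^m$ uncoloured models. Model search is therefore usually confined to a subfamily.

The subfamilies studied by Gehrmann (2011) are not closed under the join of RCON models. Roverato and Nguyen (2022) showed that the RCON models for paired data (PD-RCON) are closed under both meet and join, so that they form a sublattice. They also found that this sublattice is not distributive, and proposed a search for distributive sublattices. Later, Roverato and Nguyen (2024) obtained distributivity by replacing model inclusion with another order. Here we keep model inclusion, under which the PD-RCON lattice still satisfies a weaker identity, the modular law.

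**Example 1 (Frets' Heads)** *The running example of Roverato and Nguyen (2022) has two head measurements, $H$ and $B$, on a first son, and the same measurements, $H'$ and $B'$, on a second son. A PD-RCON model may equate a concentration only with the one obtained by exchanging the sons. This leaves $400$ of the $13\,155$ RCON models.*

In general there are $e^{\Theta(m)}$ PD-RCON models. One might hope that a weaker law than modularity would admit a much richer sublattice, with $m^{\alpha m}$ models for some $\alpha>0$, or at least with more than $c^m$ models for every constant $c$. We show that no lattice law does so. The reason is that the construction behind the paired data family cannot be avoided. There is an absolute constant $C$ such that, for $k\ge3$, every sublattice with more than $(k+Ck^{3/4})^m$ models contains $k$ homologous groups of parameters that can be identified with one another in every possible way. For large $k$, these identifications violate any given nontrivial identity.

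For distributive sublattices the bound $2^m$ is classical, because a distributive lattice of length $d$ has at most $2^d$ elements; Foldes and Radeleczki (2026) describe the largest Boolean sublattices of a partition lattice. In the other direction, finite partition lattices have no nontrivial identity in common (Sachs, 1961), and every finite lattice embeds in one of them (Pudlák and Tůma, 1980). We obtain density versions of these two theorems: their conclusions hold for every sequence of sublattices of superexponential size. We know of no earlier exponential bound for an arbitrary identity or an arbitrary excluded lattice. The statement resembles the theorem of Marcus and Tardos (2004) on permutations with an excluded pattern. It differs from pattern avoidance in individual set partitions, where superexponential growth does occur (Gunby and Pálvölgyi, 2017).

The proof adapts three known ideas. The first is that the edges of a cycle generate a whole partition lattice, as used in work on generating sets (Zádori, 1986; Czédli and Oluoch, 2020). The second is the separation of a set system into a kernel and petals, in the spirit of Erdős and Rado (1960). The third is the contraction argument of Mader (1967). Our labelling step is also related in aim to the colouring of hypergraphs with an excluded minor (Steiner, 2022).

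## 2. Background

### 2.1 Partitions and lattices

We follow Davey and Priestley (2002) for lattice terminology. A *sublattice* is a nonempty subset closed under meet and join. A lattice identity is *nontrivial* if it fails in some lattice. A *dual copy* of a lattice $K$ is a sublattice isomorphic to $K$ with its order reversed.

Let $\Pi(\Omega)$ be the lattice of partitions of a finite set $\Omega$, where $x\le y$ means that $x$ is finer than $y$. Its least element is the partition $0$ into singletons. We write $[k]=\{1,\dots,k\}$ and $\Pi_k=\Pi([k])$. The size of $\Pi_k$ is the Bell number $B_k$.

The *rank* $\operatorname{rk}(x)$ is $|\Omega|$ minus the number of blocks of $x$. A *link* of $x$ is a two-element subset of a block, and the *support* $\operatorname{supp}(x)$ is the union of the links. A partition of rank $r$ has at most $2r$ points in its support and at most $r(r+1)/2$ links. We say that $x$ is *trivial on* $S\subseteq\Omega$ if no link of $x$ is contained in $S$. A family of nonzero partitions is *disjoint* if no two of its members share a link.

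If a sublattice $L$ contains $0$, then its minimal nonzero elements, or *atoms*, form a disjoint family. They may have any rank. For any sublattice $L$ and $z\in L$, we let $\Omega/z$ be the set of blocks of $z$. We regard $L/z=\{x\in L\mid x\ge z\}$ as a sublattice of $\Pi(\Omega/z)$, which contains the zero of that lattice.

The following results are used only in Sections 3 and 5.

- (R1) Every nontrivial lattice identity fails in some $\Pi_k$ (Sachs, 1961).
- (R2) Every finite lattice is isomorphic to a sublattice of some $\Pi_k$ (Pudlák and Tůma, 1980).
- (R3) Every lattice homomorphism defined on $\Pi_k$ is constant or injective (Ore, 1942).
- (R4) $B_k^{1/k}=(1+o(1))\,k/(e\log k)$ as $k\to\infty$ (de Bruijn, 1981, Chapter 6).

### 2.2 Coloured graphical models as partitions

Let $V$ be a set of $p\ge2$ vertices and let $F$ be the set of the $m-p$ possible edges. A coloured graph $\mathcal G$ consists of an edge set $E\subseteq F$ together with partitions of $V$ and of $E$ into colour classes. In the corresponding RCON model, concentrations of missing edges are zero and concentrations within a colour class are equal. The dimension of the model is the number of colour classes. We identify models with their graphs, and write $\langle\mathcal M,\preceq\rangle$ for the model inclusion lattice. By Gehrmann (2011), $\mathcal G\preceq\mathcal H$ if and only if every colour class of $\mathcal G$ is a union of colour classes of $\mathcal H$.

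Put $\Omega=V\cup F\cup\{\circ\}$, where the extra point $\circ$ stands for the value zero. Let $x(\mathcal G)\in\Pi(\Omega)$ consist of the colour classes of $\mathcal G$ and the block $\{\circ\}\cup(F\setminus E)$. Then

$$\mathcal G\preceq\mathcal H\iff x(\mathcal H)\le x(\mathcal G),\qquad \dim\mathcal G=m-\operatorname{rk}(x(\mathcal G)).\tag{1}$$

The map $\mathcal G\mapsto x(\mathcal G)$ is a bijection onto the interval of partitions that refine $\{V,F\cup\{\circ\}\}$. Hence it exchanges meets and joins, and it sends every sublattice $\mathcal L$ of $\mathcal M$ to a sublattice $x(\mathcal L)$ of $\Pi(\Omega)$. It also gives the known count $|\mathcal M|=B_pB_{m-p+1}$.

We write $d(\mathcal L)$ for the difference between the dimensions of the largest and the smallest model of $\mathcal L$, so that $d(\mathcal L)<m$.

## 3. RCON models for grouped data

This section extends the paired data family from two groups to any number. The extension supplies our lower bounds, and it motivates the configuration that we shall find in every large sublattice.

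**Definition 1** *Let $\mathcal O$ be a partition of $V\cup F$, each of whose blocks lies in $V$ or in $F$. We denote by $\mathcal P(\mathcal O)$ the family of RCON models in which every colour class is contained in a block of $\mathcal O$.*

If the same variables are observed on $g$ groups, we may take the blocks of $\mathcal O$ to be the orbits of vertices and edges under cyclic shifts of the groups. These have at most $g$ elements. For $g=2$ we obtain the PD-RCON family $\mathcal P$.

**Proposition 2** *The family $\mathcal P(\mathcal O)$ is a sublattice of $\mathcal M$, and its dual is isomorphic to*

$$\prod_{O\in\mathcal O,\ O\subseteq V}\Pi_{|O|}\ \times\prod_{O\in\mathcal O,\ O\subseteq F}\Pi_{|O|+1}.$$

*If all blocks of $\mathcal O$ have at most $g$ elements, then $\mathcal P(\mathcal O)$ contains no dual copy of $\Pi_{g+2}$.*

**Proof** Put $O^+=O$ if $O\subseteq V$, and $O^+=O\cup\{\circ\}$ otherwise. Given partitions $x_O\in\Pi(O^+)$, extend each of them by singletons and let $x$ be their join. Distinct sets $O^+$ share at most the point $\circ$. Thus two points of one set $O^+$ are linked in $x$ exactly when they are linked in $x_O$, and points of different blocks of $\mathcal O$ are linked exactly when both are linked to $\circ$.

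It follows that the map $(x_O)\mapsto x$ is injective, preserves meets, and has image $x(\mathcal P(\mathcal O))$. It preserves joins by construction. Finally, by (R3), an embedding of $\Pi_{g+2}$ in the product would be injective in some coordinate, and every factor is too small for this. ■

For $p=2q$, the lattice $\mathcal P$ is thus a product of $2q$ two-element chains and $q(q-1)$ diamonds $\Pi_3$. It is modular, and

$$|\mathcal P|=4^q\,5^{q(q-1)}\ge 2^{2q^2}\ge 2^{2m/3}.\tag{2}$$

**Definition 3** *Let $L$ be a sublattice of $\Pi(\Omega)$. A* $k$-array *of $L$ consists of a partition $x\in L$ and distinct blocks $A_{ai}$ of $x$, for $a\in[h]$ and $i\in[k]$ with $h\ge1$, that have the following property. For every $\pi\in\Pi_k$, the lattice $L$ contains the partition $x[\pi]$ obtained from $x$ by merging $A_{ai}$ with $A_{aj}$, in every row $a$, whenever $i$ and $j$ lie in the same block of $\pi$. If $L$ has no $k$-array, we say that it is* $k$-free.

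We apply the same terms to a sublattice $\mathcal L$ of $\mathcal M$ through $x(\mathcal L)$. The columns of an array play the role of groups, and the entries of a row that of homologous parameters. The map $\pi\mapsto x[\pi]$ is a lattice embedding, so a sublattice of $\Pi(\Omega)$ with no copy of $\Pi_k$ is $k$-free. Deleting columns shows that a $k$-free lattice has no array with more than $k$ columns. Moreover, if $L$ is $k$-free then so is every $L/z$.

**Example 2 (Frets' Heads continued)** *In the saturated model, the blocks $\{(H,B)\}$, $\{(H',B')\}$ and $\{\circ\}$ form a $3$-array of $\mathcal P$ with one row. In its five models the two edges are unrestricted, or equal, or the first is missing, or the second is missing, or both are missing. These models form a diamond. By Proposition 2, the lattice $\mathcal P$ is $4$-free.*

## 4. Size of sublattices without large arrays

We first show that a $k$-free lattice has few atoms of small rank, and then use this to give each of its elements a short description. Throughout the section, $k\ge3$. In Lemmas 4 and 5, Proposition 6 and Lemma 7, $L$ is a sublattice of $\Pi(\Omega)$ that contains $0$.

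**Lemma 4** *Let $P_1,\dots,P_k$ be pairwise disjoint subsets of $\Omega$, with indices taken modulo $k$. Suppose that each of their points has a type, that no type occurs twice in one $P_i$, and that some type occurs in every $P_i$. Let $e_i$ be the partition whose links are the pairs of points of equal type with one point in $P_i$ and one in $P_{i+1}$. If $e_1,\dots,e_k\in L$, then $L$ has a $k$-array.*

**Proof** For $1\le i<j\le k$, consider

$$f_{ij}=(e_i\vee\dots\vee e_{j-1})\wedge(e_j\vee\dots\vee e_{k+i-1})\in L.$$

The two joins correspond to the two arcs of the cycle between $i$ and $j$. Their supports meet only in $P_i\cup P_j$, and they link only points of equal type. Hence a link of $f_{ij}$ consists of a point of $P_i$ and a point of $P_j$ of the same type.

Such a pair is linked along an arc exactly when its type occurs in every set of that arc. It is therefore a link of $f_{ij}$ exactly when its type occurs in all of $P_1,\dots,P_k$. Take these types as rows, take $x=0$, and let $A_{ai}$ consist of the point of type $a$ in $P_i$. Then $x[\pi]$ is the join of the $f_{ij}$ over the links $\{i,j\}$ of $\pi$, and so it belongs to $L$. ■

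The next lemma finds such a cycle whenever two points have many common neighbours.

**Lemma 5** *Suppose that $L$ is $k$-free, and let $\mathcal F\subseteq L$ be a disjoint family of partitions of rank at most $r$, where $r\ge1$. For distinct $s,t\in\Omega$, let $W(s,t)$ be the set of points $w\notin\{s,t\}$ such that $\{s,w\}$ and $\{t,w\}$ are links of two different members of $\mathcal F$. Then $|W(s,t)|<2^{14}r^5k$.*

**Proof** Write $W=W(s,t)$ and $N=|W|$, and assume that $N\ge2^{14}r^5k$. For $w\in W$, let $y_w$ and $y'_w$ be the members of $\mathcal F$ with links $\{s,w\}$ and $\{t,w\}$, respectively. Both have $w$ in their support, so a given member of $\mathcal F$ equals $y_w$ or $y'_w$ for at most $2r$ points $w$.

Put $U_w=\operatorname{supp}(y_w)\cup\operatorname{supp}(y'_w)$, so that $|U_w|\le4r$. Let $T$ be the set of points that lie in $U_w$ for at least $N/(32r)$ values of $w$. Then $s,t\in T$, and double counting gives $|T|\le2^7r^2$.

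Call $w\in W$ *good* if $y_w$ and $y'_w$ are both trivial on $T$. A good point lies outside $T$, because $y_w$ links it to $s$. Since $\mathcal F$ is disjoint, at most $|T|^2/2$ of its members are nontrivial on $T$. Therefore:

(i) at most $r|T|^2\le2^{14}r^5\le N/3$ points of $W$ are not good.

For good $w$, let $P_w$ be the set of points $u\notin T$ that are linked by $y_w$ to some $\alpha\in T$ and by $y'_w$ to some $\beta\in T$. The pair $(\alpha,\beta)$ is unique, and we call it the type of $u$ in $P_w$. Two points of $P_w$ with the same type would form a common link of $y_w$ and $y'_w$, so no type occurs twice in $P_w$. Furthermore, $w\in P_w$, with type $(s,t)$.

If $u\in P_w$, then $y_w$ has one of the $|T|$ links between $u$ and $T$. Hence a given $u$ lies in $P_w$ for at most $2r|T|$ good points $w$. As $|P_w|\le2r$, we obtain:

(ii) for good $w$, at most $4r^2|T|\le N/(32k)$ good points $v$ satisfy $P_v\cap P_w\ne\emptyset$.

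Say that $v,w\in W$ are *separated* if $U_v\cap U_w\subseteq T$. By the definition of $T$:

(iii) a given $w$ fails to be separated from at most $4r\cdot N/(32r)=N/8$ points of $W$.

We now choose good points $w_1,\dots,w_k$ in turn. For $i\ge2$, we require that $P_{w_i}$ be disjoint from all the earlier sets $P_{w_j}$, and that $w_i$ be separated from $w_{i-1}$ and from $w_1$. By (i)–(iii), at most $N/3+N/32+N/4<N$ points are excluded at each step, so the choice is possible.

Let $v,w$ be cyclically consecutive points of this sequence. The partitions $y_v$ and $y_w$ are trivial on $T$, and their supports meet only in $T$. So each block of $y_v\vee y_w$ is a block of one of them, or the union of their two blocks through a single point of $T$. Consequently, a link of $y_v\vee y_w$ is a link of $y_v$, a link of $y_w$, or a *crossing* link. By this we mean a point of $U_v\setminus T$ together with a point of $U_w\setminus T$, linked to the same point of $T$ by $y_v$ and $y_w$, respectively. The same description applies to $y'_v\vee y'_w$.

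The four partitions $y_v,y'_v,y_w,y'_w$ are distinct, because $v$ lies in the supports of the first two and $v\notin U_w$. Hence no two of them share a link. A crossing link is contained in neither $U_v$ nor $U_w$, so it is a link of none of the four. It follows that the links of

$$(y_v\vee y_w)\wedge(y'_v\vee y'_w)\in L$$

are the pairs that are crossing links of both joins. These are precisely the pairs of equal type between $P_v$ and $P_w$. Lemma 4, applied to $P_{w_1},\dots,P_{w_k}$, now gives a $k$-array, which is a contradiction. ■

**Proposition 6** *If $L$ is $k$-free and $\mathcal F\subseteq L$ is a disjoint family of partitions of rank at most $r$, then*

$$|\mathcal F|\le2^{16}r^7k\cdot\operatorname{rk}\Big(\bigvee\mathcal F\Big).$$

**Proof** We use induction on $\operatorname{rk}(\bigvee\mathcal F)$, for all $\Omega$ and $L$ simultaneously. The statement is clear if $\mathcal F$ is empty.

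The support of a member of $\mathcal F$ contains at most $2r^2$ pairs, and each pair is a link of at most one member. By averaging, there is a $z\in\mathcal F$ that is nontrivial on the supports of at most $2r^2$ members. Delete from $\mathcal F$ every $y$ that satisfies one of the following conditions:

- (D1) $z$ is nontrivial on $\operatorname{supp}(y)$;
- (D2) $y$ is nontrivial on $\operatorname{supp}(z)$;
- (D3) $y$ has a link $\{s,w\}$ with $w\in W(s,t)$, for some link $\{s,t\}$ of $z$.

Each of (D1) and (D2) deletes at most $2r^2$ members. There are at most $2r^2$ ordered pairs $(s,t)$ in (D3), so by Lemma 5 this condition deletes at most $2^{15}r^7k$ members. In total, at most $2^{16}r^7k$ members are deleted, among them $z$.

Let $y$ be a remaining member. Since (D1) fails, the quotient map $\Omega\to\Omega/z$ is injective on $\operatorname{supp}(y)$. Thus, as a partition of $\Omega/z$, the join $y\vee z$ has the same rank as $y$, and its links are the images of the links of $y$.

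Suppose that two different remaining members $y,y'$ have links $\{u,v\}$ and $\{u',v'\}$, where $u,u'$ have the same image and so do $v,v'$. The two links are different, because $\mathcal F$ is disjoint. If $u\ne u'$ and $v\ne v'$, then $u,v\in\operatorname{supp}(z)$, so $y$ satisfies (D2). Otherwise we may assume that $u\ne u'$ and $v=v'$. Then $v\in W(u,u')$, so $y$ satisfies (D3). Both cases are impossible.

The partitions $y\vee z$ are therefore distinct and form a disjoint family in the $k$-free lattice $L/z$. Their join has rank at most $\operatorname{rk}(\bigvee\mathcal F)-\operatorname{rk}(z)$ in $\Pi(\Omega/z)$. Since $\operatorname{rk}(z)\ge1$, the induction hypothesis completes the proof. ■

We say that a partition is *compatible* with a function on $\Omega$ if the function is constant on each of its blocks. The next lemma gives an economical labelling that is compatible with no nonzero element of $L$.

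**Lemma 7** *Suppose that $L$ is $k$-free. Let $b\ge36$ be an integer, and give the points of $\Omega$ positive integer weights $\omega(v)$ with sum $n$. Then there are functions $\gamma:\Omega\to[k+b]$ and $\ell:\Omega\to\{0,1,2,\dots\}$ such that $0$ is the only element of $L$ compatible with both, and*

$$\sum_{v\in\Omega}\omega(v)\ell(v)\le\frac{2^{24}k}{b^2}\,n.$$

**Proof** Let $\Gamma$ be the graph on $\Omega$ whose edges are the links of the rank-one elements of $L$. By Lemma 4 with singleton sets $P_i$, this graph has no cycle of length $k$ or more. A graph of minimum degree at least $k-1$ has such a cycle, as one sees from the neighbours of an endpoint of a longest path. Hence every nonempty subgraph of $\Gamma$ has a vertex of degree at most $k-2$. We can therefore list $\Omega$ so that each point has at most $k-2$ earlier neighbours.

Following this list, choose $\gamma(v)$ uniformly at random among the values in $[k+b]$ not taken by earlier neighbours of $v$. There are always at least $b$ choices. No atom of rank one is compatible with $\gamma$. For an atom of rank $r$, exactly $r$ points are not the first of their block, and compatibility requires each of them to repeat a specified earlier value. Thus such an atom is compatible with probability at most $b^{-r}$.

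Next, fix a second listing of $\Omega$, by nonincreasing weight. For every atom $y$, let $v(y)$ be the last point of its support in this listing, and let $v'(y)$ be another point of the same block of $y$. Put $S_j=\{v\mid\omega(v)\ge j\}$ for $j\ge1$. Then $\omega(v(y))$ is the number of indices $j$ with $\operatorname{supp}(y)\subseteq S_j$.

The join of the atoms supported in $S_j$ has rank at most $|S_j|$. By Proposition 6, at most $2^{16}r^7k|S_j|$ of these atoms have rank $r$. Summing over $j$ gives

$$\sum_{y\text{ atom of rank }r}\omega(v(y))\le2^{16}r^7kn.$$

Let $\mathcal A$ be the random set of atoms compatible with $\gamma$. Then

$$\mathbb E\sum_{y\in\mathcal A}\omega(v(y))\le2^{16}kn\sum_{r\ge2}r^7b^{-r}\le\frac{2^{24}k}{b^2}\,n,\tag{3}$$

because the ratio of consecutive terms of the series is at most $(3/2)^7/36<1/2$. Fix a $\gamma$ for which the sum over $\mathcal A$ is at most the right-hand side of (3).

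Following the second listing, define $\ell(v)$ as the least nonnegative integer that differs from $\ell(v'(y))$ for all $y\in\mathcal A$ with $v(y)=v$. These values have already been assigned, since $v'(y)$ precedes $v(y)$. Then $\ell(v)$ is at most the number of such atoms $y$, which gives the stated inequality.

No atom is compatible with both $\gamma$ and $\ell$. A nonzero element of $L$ compatible with both would lie above such an atom, so there is none. ■

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $k\ge3$, and let $L$ be a $k$-free sublattice of a finite partition lattice, with least element $x_0$ and greatest element $x_1$. Put $d=\operatorname{rk}(x_1)-\operatorname{rk}(x_0)$. Then*

$$|L|\le\big(k+Ck^{3/4}\big)^d.$$

*In particular, this holds if $L$ has no sublattice isomorphic to $\Pi_k$.*

**Proof** The case $d=0$ is trivial. Passing to $L/x_0$ and discarding the singleton blocks of $x_1$, we may assume that $x_0=0$ and that $n=|\Omega|\le2d$. Fix a representative in each of the $n-d$ blocks of $x_1$. Set

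$$b=\lceil2^{13}k^{3/4}\rceil,\qquad\varepsilon=\tfrac14k^{-1/2},$$

so that $2^{24}k/b^2\le\varepsilon$.

Given $x\in L$, apply Lemma 7 to $L/x$, taking the weight of each block of $x$ to be its size. Regard the resulting $\gamma$ and $\ell$ as functions on $\Omega$. Then $\sum_{v\in\Omega}\ell(v)\le\varepsilon n$, and $x$ is compatible with both functions. If $y\in L$ is also compatible with both, then so is $x\vee y$, and Lemma 7 forces $x\vee y=x$. Hence $x$ is the greatest element of $L$ compatible with $\gamma$ and $\ell$. In particular, the pair $(\gamma,\ell)$ determines $x$.

Every element of $L$ refines $x_1$. So we may permute the values of $\gamma$ separately on each block of $x_1$ without changing which elements of $L$ are compatible with it. We can thus assume that $\gamma=1$ at every representative, which leaves at most $(k+b)^d$ possibilities for $\gamma$. The number of possibilities for $\ell$ is at most

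$$\sum_{\ell:\Omega\to\{0,1,\dots\}}\varepsilon^{\sum_v\ell(v)-\varepsilon n}=\varepsilon^{-\varepsilon n}(1-\varepsilon)^{-n},$$

since each admissible $\ell$ contributes at least $1$ to the sum. As $n\le2d$, we conclude that

$$|L|^{1/d}\le(k+b)\,\varepsilon^{-2\varepsilon}(1-\varepsilon)^{-2}=(k+b)\big(1+O(k^{-1/2}\log k)\big)=k+O(k^{3/4}),$$

with absolute implied constants. ■

## 5. Application to search spaces of RCON models

Let $N(p,k)$ be the largest size of a sublattice of $\mathcal M$, on $p$ variables, that contains no dual copy of $\Pi_k$.

**Theorem 9** *For $p\ge2$ and $k\ge3$, every $k$-free sublattice $\mathcal L$ of $\mathcal M$ has at most $(k+Ck^{3/4})^{d(\mathcal L)}$ models, and*

$$B_{k-1}^{\lfloor(m-p)/(k-2)\rfloor}\le N(p,k)\le\big(k+Ck^{3/4}\big)^m.\tag{4}$$

*In particular, if $k\to\infty$ and $k=o(m)$, then $\log N(p,k)=(1+o(1))\,m\log k$.*

**Proof** The upper bounds follow from (1) and Theorem 8. For the lower bound, let $\mathcal O$ consist of $\lfloor(m-p)/(k-2)\rfloor$ disjoint sets of $k-2$ edges, together with singletons, and apply Proposition 2. The last statement follows from (4) and (R4). ■

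For fixed $k$ and $p\to\infty$, the $m$-th root of the lower bound in (4) tends to $B_{k-1}^{1/(k-2)}$. By (R4), this is $(1+o(1))k/(e\log k)$ for large $k$. The family for $k-2$ groups described after Definition 1 has the same rate, because all but $O(p)$ of its edge orbits have size $k-2$. Thus the direct extension of the paired data construction is optimal up to a factor $O(\log k)$ in the base.

**Corollary 10** *Fix a nontrivial lattice identity, or a finite lattice $K$. There are constants $c$ and $c'$, independent of $p$, with the following property. If a sublattice $\mathcal L$ of $\mathcal M$ satisfies the identity, or respectively has no sublattice isomorphic to $K$, then*

$$|\mathcal L|\le c^{\,d(\mathcal L)},\qquad\text{and, for even }p,\qquad|\mathcal L|\le|\mathcal P|^{c'}.$$

**Proof** By (R1), the dual of the identity fails in some $\Pi_k$. By (R2), the dual of $K$ embeds in some $\Pi_k$. We may take $k\ge3$, since $\Pi_k$ embeds in $\Pi_{k+1}$. In either case $\mathcal L$ has no dual copy of $\Pi_k$, so it is $k$-free. Theorem 9 gives the first bound, and (2) gives the second. ■

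Theorem 9 is also informative for much larger families. Fix $0<\alpha<1$. A sublattice with at least $m^{\alpha m}$ models has an array with $(1-o(1))m^\alpha$ columns. The exponent is best possible, because by (4) there are sublattices with $m^{(\alpha-o(1))m}$ models and no array with $\lceil m^\alpha\rceil$ columns.

We also obtain a bound on the neighbourhoods used in backward elimination. In $\mathcal M$, the saturated model has order $m^2$ maximal proper submodels, each with one parameter fewer. In a $k$-free sublattice, with $k$ fixed, the number of moves of bounded size is linear in $m$.

**Corollary 11** *Let $\mathcal L$ be a $k$-free sublattice of $\mathcal M$, with $k\ge3$, and let $\mathcal G\in\mathcal L$. For $r\ge1$, at most $2^{16}r^7k\,d(\mathcal L)$ maximal proper submodels of $\mathcal G$ in $\mathcal L$ have dimension at least $\dim\mathcal G-r$.*

**Proof** By (1), these submodels correspond to the atoms of rank at most $r$ in $x(\mathcal L)/x(\mathcal G)$. Their join has rank at most $d(\mathcal L)$, so Proposition 6 applies. ■

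The last example shows that closure under the join alone does not give the bound of Corollary 10.

**Example 3 (Unknown pairing)** *Let $\mathcal Q$ consist of the smallest RCON model and all complete coloured graphs whose vertex classes are singletons and whose edge classes have at most two elements. Thus any edge may be paired with any other. This family is closed under the join of $\mathcal M$ and has a least element, so it is a lattice under inclusion. It has at least $\lfloor(m-p)/2\rfloor!=m^{(1/2-o(1))m}$ elements.*

*The models of $\mathcal Q$ above any model other than the smallest form a Boolean lattice. A dual copy of $\Pi_4$ would contain a diamond that avoids the smallest model, so the lattice $\mathcal Q$ has no such copy.*

## 6. Conclusions and future research directions

We have shown that a sublattice of RCON models which obeys a fixed nontrivial lattice law is at most polynomially larger than the paired data lattice. Any sequence of sublattices of superexponential size eventually contains every finite lattice. Theorem 8 makes no reference to statistics, and it applies equally to congruence lattices. For example, together with (R1), it shows that an $n$-element algebra whose congruence lattice satisfies a fixed nontrivial identity has $e^{O(n)}$ congruences.

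Two questions remain open. First, the bases in (4) differ by a factor of order $\log k$, and our constant $C$ is too large to give sharp values for small $k$. We do not know whether the families for grouped data attain the optimal base. Second, the proof uses both lattice operations. Example 3 shows that closure under the meet of models cannot be dropped. We do not know whether an exponential bound holds for families that are closed only under the meet, as are those of Gehrmann (2011), and that satisfy a nontrivial identity as lattices in their own right.
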